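# Optimal dimension-free selections of Hölder and Lipschitz mappings with convex values in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine how regularly one can select from a multi-valued mapping between Hilbert spaces with nonempty, closed, bounded, and convex values. If the mapping has a concave modulus of continuity $\omega$ in the Hausdorff metric, then it has a selection with modulus $200\,\omega^*$, where
$$\omega^*(t)=t\Bigl(\int_t^\infty \omega(s)^2s^{-3}\,ds\Bigr)^{1/2}.$$
In infinite dimension this is optimal for every $\omega$, up to an absolute constant. Thus $\alpha$-Hölder mappings of this kind have $\alpha$-Hölder selections for all $\alpha<1$, and Lipschitz ones with bounded range have selections with modulus $O(t\sqrt{\ln(1/t)})$. The logarithm remains necessary even for one-sided Lipschitz estimates, which answers a question of Rieger and Weth in the negative. We deduce how accurately convex-valued Lipschitz data with bounded range can be replaced by single-valued data in equilibrium-like systems, and we represent the corresponding differential inclusions by well-posed control systems.

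**MSC:** 54C65; 47H04; 46C05; 49J40; 34A60

**Keywords:** multi-valued mapping; selection; Hausdorff metric; auxiliary problem; Markov type

## 1 Introduction

Multi-valued data in variational inequalities and equilibrium problems are usually assumed to be Lipschitz continuous in the Hausdorff metric. The system of quasi-equilibrium-like problems of Rahaman *et al.* [1] is a typical example. Their algorithm handles such data through Nadler's lemma [2], which chooses an element of each new value close to the element chosen just before. This works along a sequence, and the outcome depends on the path followed. If the choices could be made at all points at once with a similar estimate, the multi-valued problem would reduce to a single-valued one. We ask how far such a simultaneous choice is possible.

For closed convex values, Michael [3] proved that continuous selections exist. In $\mathbb R^N$ the Steiner point preserves any modulus of continuity, up to a factor of order $\sqrt N$; see [4, Chapter 9]. The Lipschitz selection theory of Shvartsman [5] and Fefferman and Shvartsman [6] likewise concerns finite-dimensional values. In infinite dimension, Lindenstrauss [7] and Przesławski and Yost [8] ruled out Lipschitz, and even uniformly continuous, selectors on the space of all closed bounded convex sets. That space is far from Hilbertian, so their results do not settle the case of mappings defined on a Hilbert space.

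The best general dimension-free estimate known to us comes from the nearest point to a fixed vector; see Daniel [9]. For bounded range it turns the modulus $\omega$ into a multiple of $\sqrt\omega$, so it halves Hölder exponents. On the side of monotonicity, Rieger and Weth [10, Section 6] asked whether a continuous relaxed one-sided Lipschitz mapping has a continuous selection with the same one-sided Lipschitz constant.

In this article we find the optimal modulus for mappings between Hilbert spaces with closed, bounded, and convex values. Theorem 4.1 gives a selection with modulus $200\,\omega^*$, and Theorem 5.1 gives the matching lower bound in $\ell^2$. No Hölder exponent below one is lost. At exponent one, with bounded range, the exact loss is the square root of a logarithm. The lower bound already holds for $\langle u(x)-u(y),x-y\rangle$. Consequently, a convex-valued contraction with an arbitrarily small constant may have no one-sided Lipschitz selection at all.

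We first solve an auxiliary problem that improves an approximate selection, and then iterate over scales. Combining a minimax argument with the resolvent of a reversible Markov chain is an idea from Ball's work [11] on Lipschitz extension. The main point here is that each scale adds a controlled amount to the *square* of the Lipschitz constant. The lower bound exploits the difference between the Hamming and Euclidean metrics on a cube, a phenomenon going back to Enflo [12].

## 2 Preliminaries and formulation of problem

Let $E$ and $H$ be real Hilbert spaces and let $X$ be a nonempty subset of $E$. We write $\mathrm{CC}(H)$ for the family of nonempty, closed, bounded, and convex subsets of $H$. The distance from a point to a set is $d(z,C)$, and $\mathcal D$ is the Hausdorff metric. A *selection* of $T:X\to\mathrm{CC}(H)$ is any mapping $u:X\to H$ with $u(x)\in T(x)$ for all $x$.

**Definition 2.1** A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. The mapping $T$ *has modulus* $\omega$ if
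$$\mathcal D(T(x),T(y))\le\omega(\|x-y\|),\quad\forall x,y\in X.$$
For $t>0$ we put
$$\omega^*(t)=t\Bigl(\int_t^\infty\frac{\omega(s)^2}{s^3}\,ds\Bigr)^{1/2}\in(0,\infty].$$

Since $\omega$ is nondecreasing and $\omega(s)/s$ is nonincreasing, we have
$$\omega(s)^2\le\omega(\rho)^2\Bigl(1+\frac{s^2}{\rho^2}\Bigr)\quad(\rho>0),\qquad \omega(t)\le\sqrt2\,\omega^*(t).\tag{1}$$

Our problem is to find the best modulus of continuity that can be guaranteed for some selection of a mapping with modulus $\omega$. Two special cases are of particular interest.

(i) If $\omega(s)=ks^\alpha$ with $0<\alpha<1$, then $\omega^*(t)=kt^\alpha/\sqrt{2-2\alpha}$.

(ii) A $k$-Lipschitz mapping whose values are at mutual Hausdorff distance at most $kR$ has modulus $\omega(s)=k\min\{s,R\}$. Then $\omega^*(t)=kt\,(\frac12+\ln\frac Rt)^{1/2}$ for $t\le R$. For all $t>0$,
$$\omega^*(t)\le k\,\ell_R(t),\qquad\text{where }\ \ell_R(t)=t\bigl(1+\max\{0,\ln(R/t)\}\bigr)^{1/2},\quad \ell_R(0)=0.\tag{2}$$

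**Remark 2.1** Convexity of the values cannot be omitted. The mapping $re^{i\vartheta}\mapsto\{\pm re^{i\vartheta/2}\}$ on the plane is Lipschitz and has no continuous selection.

We use two standard facts.

**Theorem 2.1** (Minimax theorem [13]) *Let $U$ and $V$ be nonempty compact convex sets in finite-dimensional spaces. If $\mathcal L:U\times V\to\mathbb R$ is continuous, convex in the first argument, and affine in the second, then $\min_U\max_V\mathcal L=\max_V\min_U\mathcal L$.*

**Lemma 2.1** *For $x,y\in X$, let $W(x)\subseteq H$ be closed, bounded, and convex, and let $c(x,y)\ge0$. Suppose that every finite subset of $X$ carries a mapping $z$ with $z(x)\in W(x)$ and $\|z(x)-z(y)\|\le c(x,y)$. Then so does $X$.*

*Proof* The product of the weakly compact sets $W(x)$ is compact. Each inequality defines a closed subset of it, and these subsets have the finite intersection property. □

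## 3 Formulation of the auxiliary problem and existence result

Let $T:X\to\mathrm{CC}(H)$ have modulus $\omega$. Suppose that we are given $\varepsilon>0$, $L\ge0$, and an $L$-Lipschitz mapping $v:X\to H$ with $d(v(x),T(x))\le\varepsilon$ on $X$. For a scale $\rho>0$, the auxiliary problem is to find $\hat v:X\to H$ such that, for all $x,y\in X$,
$$\begin{cases}
\|\hat v(x)-\hat v(y)\|\le\hat L\|x-y\|,\quad\text{where }\hat L^2=L^2+\dfrac{\varepsilon^2}{2\rho^2},\\[1mm]
d(\hat v(x),T(x))\le3\omega(\rho),\\[1mm]
\|\hat v(x)-v(x)\|\le2(\varepsilon+L\rho).
\end{cases}\tag{3}$$
Two features will matter: the coefficient of $L^2$ is exactly one, and the new error $3\omega(\rho)$ does not depend on $L$.

**Theorem 3.1** *The auxiliary problem* (3) *has a solution.*

*Proof* By Lemma 2.1 we may assume that $X$ is finite. Let $u(x)$ be the point of $T(x)$ nearest to $v(x)$ and put $e=u-v$, so that $\|e(x)\|\le\varepsilon$. If $X$ is a single point, then $u$ solves (3). Suppose from now on that $X$ has at least two points.

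For $x\in X$ consider the continuous convex function
$$\Psi_x(z)=\frac{d(z,T(x))^2}{3\omega(\rho)^2}+\frac{\|z-v(x)\|^2}{(\varepsilon+L\rho)^2},\quad z\in H.$$
It suffices to find an $\hat L$-Lipschitz mapping $\hat v$ with $\Psi_x(\hat v(x))\le2$ for all $x$.

Let $U$ be the compact convex set of all mappings from $X$ into the convex hull of $u(X)$. Let $V$ be the simplex of nonnegative weights $w_{xy}=w_{yx}$ on unordered pairs of distinct points and $\pi_x$ on points, with total sum one. Define
$$\mathcal L(z;w,\pi)=\sum_{\{x,y\}}w_{xy}\bigl(\|z(x)-z(y)\|^2-\hat L^2\|x-y\|^2\bigr)+\sum_x\pi_x\bigl(\Psi_x(z(x))-2\bigr).$$
By Theorem 2.1 it is enough to show that $\min_{z\in U}\mathcal L(z;w,\pi)\le0$ for every $(w,\pi)\in V$. This minimum depends continuously on the weights, so we may assume that all of them are positive.

For mappings $f,g$ from $X$ into a Hilbert space, put
$$\langle f,g\rangle_\pi=\sum_x\pi_x\langle f(x),g(x)\rangle,\qquad (\Lambda f)(x)=\frac1{\pi_x}\sum_{y\ne x}w_{xy}\bigl(f(x)-f(y)\bigr).$$
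The operator $\Lambda$ is self-adjoint, and
$$\mathcal E(f):=\langle\Lambda f,f\rangle_\pi=\sum_{\{x,y\}}w_{xy}\|f(x)-f(y)\|^2\ge0.$$
Let $\iota:X\to E$ be the inclusion. Set
$$a=\sum_x\pi_x,\qquad b=\mathcal E(\iota),\qquad\theta=\frac{\rho^2a}{b},\qquad P=(I+\theta\Lambda)^{-1}.$$
Note that $\mathcal E(v)\le L^2b$ and $\|e\|_\pi^2\le\varepsilon^2a$.

The matrix $(P_{xy})$ is stochastic. Indeed, $P$ fixes constants, and a real function $f$ with $(I+\theta\Lambda)f\ge0$ is nonnegative, because $\Lambda f\le0$ at a minimum point of $f$. Also, $\pi_xP_{xy}=\pi_yP_{yx}$ by self-adjointness. We take $z=Pu\in U$ and make three estimates.

First, $I-P\le\theta\Lambda$ in the sense of quadratic forms, so
$$\sum_{x,y}\pi_xP_{xy}\|x-y\|^2=2\langle(I-P)\iota,\iota\rangle_\pi\le2\theta b=2\rho^2a.\tag{4}$$
The function $d(\cdot,T(x))^2$ is convex, and $d(u(y),T(x))\le\omega(\|x-y\|)$. Hence (1) and (4) give
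$$\sum_x\pi_x\,d(z(x),T(x))^2\le\sum_{x,y}\pi_xP_{xy}\,\omega(\|x-y\|)^2\le3\omega(\rho)^2a.\tag{5}$$

Second, $0\le P\le I$ and $(I-P)^2\le\theta\Lambda$. Therefore
$$\|z-v\|_\pi\le\|Pe\|_\pi+\|(I-P)v\|_\pi\le\varepsilon\sqrt a+\sqrt{\theta\,\mathcal E(v)}\le(\varepsilon+L\rho)\sqrt a.\tag{6}$$

Third, expand $v$ and $e$ in an orthonormal basis of real eigenfunctions of $\Lambda$. Let $\lambda_n\ge0$ be the eigenvalues and $v^{(n)},e^{(n)}\in H$ the coefficients. For $\lambda_n>0$ we have
$$\|v^{(n)}+e^{(n)}\|^2\le(1+2\theta\lambda_n)\Bigl(\|v^{(n)}\|^2+\frac{\|e^{(n)}\|^2}{2\theta\lambda_n}\Bigr).$$
Since $1+2\theta\lambda_n\le(1+\theta\lambda_n)^2$, it follows that
$$\mathcal E(z)=\sum_n\frac{\lambda_n\|v^{(n)}+e^{(n)}\|^2}{(1+\theta\lambda_n)^2}\le\mathcal E(v)+\frac{\|e\|_\pi^2}{2\theta}\le\hat L^2b.\tag{7}$$

The first sum in $\mathcal L(z;w,\pi)$ is nonpositive by (7), and the second is nonpositive by (5) and (6). □

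## 4 Iterative algorithm and convergence analysis

We now solve (3) at a sequence of scales along which $\omega$ is halved.

**Iterative Algorithm 4.1** Let $T:X\to\mathrm{CC}(H)$ have modulus $\omega$, and suppose that some $\rho_0>0$ satisfies
$$\mathcal D(T(x),T(y))\le\omega(\rho_0),\quad\forall x,y\in X.\tag{8}$$
Put $\omega_j=2^{-j}\omega(\rho_0)$. By concavity and continuity of $\omega$, we can choose successively $\rho_{j+1}\in(0,\rho_j/2]$ with $\omega(\rho_{j+1})=\omega_{j+1}$.

Let $v_0$ be a constant mapping whose value lies in one of the sets $T(x)$, and let $L_0=0$. Given an $L_j$-Lipschitz mapping $v_j$ with
$$d(v_j(x),T(x))\le3\omega_j,\quad\forall x\in X,\tag{9}$$
let $v_{j+1}$ solve (3) with $v=v_j$, $L=L_j$, $\varepsilon=3\omega_j$, and $\rho=\rho_{j+1}$. Put $L_{j+1}=\hat L$.

By Theorem 3.1 every step can be carried out, and
$$L_{j+1}^2=L_j^2+18\frac{\omega_{j+1}^2}{\rho_{j+1}^2},\qquad\sup_X\|v_{j+1}-v_j\|\le6\omega_j+2L_j\rho_{j+1}.\tag{10}$$

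The following is our main result.

**Theorem 4.1** *Let $X$ be a nonempty subset of a Hilbert space, and let $T:X\to\mathrm{CC}(H)$ have a modulus $\omega$ for which $\omega^*$ is finite. Then $T$ has a selection $u$ such that*
$$\|u(x)-u(y)\|\le200\,\omega^*(\|x-y\|),\quad\forall x,y\in X,\ x\ne y.\tag{11}$$
*If* (8) *holds, then the sequence of Algorithm* 4.1 *converges uniformly to such a selection.*

*Proof* Condition (8) holds on every finite subset of $X$ for a suitable $\rho_0$. By Lemma 2.1 it therefore suffices to prove the last assertion.

The intervals $[\rho_l,2\rho_l]$ do not overlap, and
$$\int_{\rho_l}^{2\rho_l}\frac{\omega(s)^2}{s^3}\,ds\ge\frac{3\omega_l^2}{8\rho_l^2}.$$
Thus (10) gives
$$L_j^2=18\sum_{l=1}^j\frac{\omega_l^2}{\rho_l^2}\le48\int_{\rho_j}^\infty\frac{\omega(s)^2}{s^3}\,ds.\tag{12}$$

Put $m_l=L_l\rho_{l+1}$. Since $L_{l+1}\le L_l+5\omega_{l+1}/\rho_{l+1}$ and $\rho_{l+2}\le\rho_{l+1}/2$, we have
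$$m_{l+1}\le\tfrac12m_l+\tfrac52\omega_{l+1}.$$
Summation yields $\sum_{l\ge j}m_l\le2m_j+5\omega_j$. By (10), the sequence $\{v_j\}$ converges uniformly to a mapping $u$, and
$$\sup_X\|u-v_j\|\le22\omega_j+4L_j\rho_{j+1}.\tag{13}$$
The values of $T$ are closed, so $u$ is a selection by (9).

Now let $t=\|x-y\|>0$, and let $j\ge0$ be the least index with $\rho_{j+1}<t$. Then $\omega_j\le2\omega(t)$. Moreover, $L_jt\le7\omega^*(t)$: this is trivial for $j=0$, and for $j\ge1$ it follows from $t\le\rho_j$ and (12). By (13) and (1),
$$\begin{aligned}\|u(x)-u(y)\|&\le L_jt+44\omega_j+8L_j\rho_{j+1}\\&\le9L_jt+88\omega(t)\le(63+88\sqrt2)\,\omega^*(t).\end{aligned}$$
This proves (11). □

The special cases of Section 2 give the following.

**Corollary 4.1** *Let $X$ be a nonempty subset of a Hilbert space and let $T:X\to\mathrm{CC}(H)$.*

(i) *If $\mathcal D(T(x),T(y))\le k\|x-y\|^\alpha$ on $X$, where $0<\alpha<1$, then $T$ has an $\alpha$-Hölder selection with constant $200k/\sqrt{2-2\alpha}$.*

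(ii) *If $\mathcal D(T(x),T(y))\le k\min\{\|x-y\|,R\}$ on $X$, then $T$ has a selection with $\|u(x)-u(y)\|\le200k\,\ell_R(\|x-y\|)$.*

**Remark 4.1** The Hilbert structure of the domain was used only in (4). A metric space $(X,\varrho)$ has *Markov type* 2 with constant $M\ge1$ [11] if
$$\mathbb E\,\varrho(Z_n,Z_0)^2\le M^2n\,\mathbb E\,\varrho(Z_1,Z_0)^2$$
for every image $(Z_n)$ in $X$ of a stationary reversible finite Markov chain. Theorem 4.1 holds on every such space, with $200M$ in place of $200$.

To see this, note that for large $\nu$ the matrix $Q=I-\Lambda/\nu$ is stochastic and reversible, and $\sum\pi_xQ_{xy}\varrho(x,y)^2=2b/\nu$, where now $b=\sum_{\{x,y\}}w_{xy}\varrho(x,y)^2$. The matrix $P$ is the average of the powers $Q^n$ under the geometric distribution with mean $\theta\nu$. So the left side of (4) is at most $2M^2\theta b$. With $\theta=\rho^2a/(M^2b)$, estimates (5) and (6) persist, and each $L_j$ is multiplied by $M$. By [14], this covers subsets of $L_p$ for $2\le p<\infty$.

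## 5 Optimality of the estimate

We construct examples on finite sets and then extend them. The extension lemma uses a familiar intersection argument; compare [5, 15]. We include its proof.

**Lemma 5.1** *Let $S$ be a nonempty closed subset of a metric space $(Z,\varrho)$. Every $1$-Lipschitz mapping $T:S\to\mathrm{CC}(H)$ has a $44$-Lipschitz extension $\widetilde T:Z\to\mathrm{CC}(H)$.*

*Proof* Define
$$\widetilde T(x)=\{z\in H:d(z,T(p))\le4\varrho(x,p)\ \text{for all }p\in S\}.$$
This set is closed, bounded, and convex, and it equals $T(x)$ for $x\in S$. Let $\delta(x)$ be the distance from $x$ to $S$, and choose $p_x\in S$ with $\varrho(x,p_x)\le2\delta(x)$. Then
$$d(z_0,T(p))\le\varrho(p_x,p)\le3\varrho(x,p),\quad\forall z_0\in T(p_x),\ p\in S.\tag{14}$$
In particular, $T(p_x)\subseteq\widetilde T(x)$.

Let $z\in\widetilde T(x)$ and $h=\varrho(x,y)>0$. If $4h>\delta(x)$, then $\varrho(x,p_y)\le h+2(\delta(x)+h)\le11h$. Hence $d(z,\widetilde T(y))\le d(z,T(p_y))\le44h$.

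If $4h\le\delta(x)$, choose $z_0\in T(p_x)$ with $\|z-z_0\|\le8\delta(x)$. Put $\lambda=4h/\delta(x)$ and $z'=(1-\lambda)z+\lambda z_0$. By convexity and (14), every $p\in S$ satisfies
$$d(z',T(p))\le(4-\lambda)\varrho(x,p)\le4\varrho(y,p)+4h-\lambda\delta(x)=4\varrho(y,p).$$
So $z'\in\widetilde T(y)$, and $\|z-z'\|\le32h$. □

**Theorem 5.1** *Let $c=2^{-14}$. For every modulus $\omega$ there is a mapping $T:\ell^2\to\mathrm{CC}(\ell^2)$ with modulus $\omega$ and the following property. For every selection $u$ of $T$ and all $0<t<r$, there are $x,y$ with $\|x\|,\|y\|\le2r$, $\|x-y\|\le t$, and*
$$\langle u(x)-u(y),x-y\rangle\ge c\,t^2\Bigl(\int_t^r\frac{\omega(s)^2}{s^3}\,ds\Bigr)^{1/2}.\tag{15}$$
*In particular, $\sup_{\|x-y\|\le t}\|u(x)-u(y)\|\ge c\,\omega^*(t)$ for all $t>0$, including the case $\omega^*=\infty$.*

*Proof* In Steps 1–3 we fix $\tau>0$ and an integer $J\ge0$. Let $m=4^J$, and let $h(p,q)$ be the Hamming distance on $\{0,1\}^m$. We call $p$ and $q$ neighbours if $h(p,q)=1$.

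*Step 1. One scale.* For $0\le j\le J$, divide the $m$ coordinates into $4^j$ blocks of equal size. Let $\psi_j(p)\in\mathbb R^{4^j}$ be the unit vector whose coordinate at a block $B$ is $2^{-j}(-1)^{\sum_{i\in B}p_i}$. Changing one entry of $p$ changes exactly one sign. Hence
$$\langle\psi_j(p),\psi_j(q)\rangle\ge1-2\cdot4^{-j}h(p,q),\tag{16}$$
with equality for neighbours. Averaging over the neighbours of $p$ gives
$$\frac1m\sum_{q:\,h(p,q)=1}\psi_j(q)=(1-2\cdot4^{-j})\,\psi_j(p).\tag{17}$$

Let $C_j(p)$ be the set of all vectors $\sum_q\mu(q)\psi_j(q)$, where $\mu$ ranges over the probability measures on the cube with
$$\sum_q\mu(q)\,h(p,q)\le4^{j-1}.$$
This is a nonempty compact convex subset of the unit ball. By (16),
$$\langle z,\psi_j(p)\rangle\ge\tfrac12,\quad\forall z\in C_j(p).\tag{18}$$

Suppose that $\mu$ is admissible for $p$, and let $h=h(p,p')$. Put $\lambda=h/(h+4^{j-1})$. By the triangle inequality, $(1-\lambda)\mu+\lambda\delta_{p'}$ is admissible for $p'$. The associated vector moves by at most $2\lambda$, so
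$$\mathcal D(C_j(p),C_j(p'))\le2\min\{1,4^{1-j}h\}.\tag{19}$$
Below the $j$th scale this bound is quadratic in the Euclidean distance $\sqrt h$. This is what allows us to combine many scales.

*Step 2. All scales.* Put $\sigma_j=\omega(2^j\tau)$, $a_0=\sigma_0$, and $a_j=(\sigma_j^2-\sigma_{j-1}^2)^{1/2}$ for $j\ge1$. In $F=\bigoplus_{j=0}^J\mathbb R^{4^j}$ define
$$C(p)=\prod_{j=0}^Ja_jC_j(p),\qquad\Phi(p)=(a_j\psi_j(p))_{j=0}^J.$$
The vector $\Phi(p)$ and all elements of $C(p)$ have norm at most $\sigma_J$.

Let $4^i\le h=h(p,p')<4^{i+1}$. We have $\sum_{j\le i}a_j^2=\sigma_i^2$, and $a_j^2\le4^{j-i}\sigma_i^2$ for $j>i$. Therefore (19) gives
$$\mathcal D(C(p),C(p'))\le2\sigma_i\Bigl(1+256\sum_{l\ge1}4^{-l}\Bigr)^{1/2}\le19\,\omega(\tau\sqrt h).\tag{20}$$

Let $G=(\sum_{j=0}^J4^{-j}a_j^2)^{1/2}$. Then $\|\Phi(p)-\Phi(q)\|=2G$ for neighbours, and $G\ge2^{-J}\sigma_J$. Since $\omega(s)/s$ is nonincreasing,
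$$\tau^2\int_{2^j\tau}^{2^{j+1}\tau}\frac{\omega(s)^2}{s^3}\,ds\le4^{-j}\sigma_j^2\ln2.$$
Summation by parts and $\ln2<3/4$ now give
$$G^2\ge\frac34\sum_{j=0}^J4^{-j}\sigma_j^2\ge\tau^2\int_\tau^{2^{J+1}\tau}\frac{\omega(s)^2}{s^3}\,ds.\tag{21}$$

*Step 3. A finite example.* In $H_{\tau,J}=\mathbb R\oplus\mathbb R^m\oplus F$ put
$$\xi(p)=\Bigl(2^J\tau,\ \tau p,\ \frac{\tau}{2G}\Phi(p)\Bigr),\qquad T_0(\xi(p))=\{0\}\times\{0\}\times C(p).$$
Then $2^J\tau\le\|\xi(p)\|\le2\cdot2^J\tau$. Moreover, $\|\xi(p)-\xi(q)\|\ge\tau\sqrt{h(p,q)}$, and this distance equals $\sqrt2\,\tau$ for neighbours. By (20), $T_0$ has modulus $19\omega$.

Let $u$ be a selection of $T_0$, and let $u_j(p)\in a_jC_j(p)$ be the components of $u(\xi(p))$ in $F$. Let $(p,q)$ be a uniformly random ordered pair of neighbours. By symmetry, (17), and (18),
$$\mathbb E\langle u_j(p)-u_j(q),\psi_j(p)-\psi_j(q)\rangle=4^{1-j}\,\mathbb E\langle u_j(p),\psi_j(p)\rangle\ge2\cdot4^{-j}a_j.$$
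Multiply by $\tau a_j/(2G)$ and sum over $j$. It follows that some pair of neighbours satisfies
$$\langle u(\xi(p))-u(\xi(q)),\xi(p)-\xi(q)\rangle\ge\tau G.\tag{22}$$

*Step 4. One mapping on $\ell^2$.* Identify $\ell^2$ with the orthogonal sum of the spaces $H_{\tau,J}$ over all $\tau\in\{2^i:i\in\mathbb Z\}$ and $J\ge0$. Let $S$ consist of $0$ and all points of all the finite examples, and put $T_0(0)=\{0\}$.

Points $x,y$ from different examples are orthogonal, so $\|x-y\|\ge\max\{\|x\|,\|y\|\}$. Hence $0$ is the only accumulation point of $S$, and $S$ is closed. Also, $T_0(x)$ lies in the ball of radius $\omega(\|x\|)$ about $0$. So $T_0$ has modulus $19\omega$ on all of $S$.

Apply Lemma 5.1 with the metric $\varrho(x,y)=19\omega(\|x-y\|)$, and divide the values of the extension by $19\cdot44=836$. This gives a mapping $T$ on $\ell^2$ with modulus $\omega$.

Given $0<t<r$, choose a power of two $\tau\in(t/4,t/2]$ and then $J$ with $2^J\tau\le r<2^{J+1}\tau$. Since $16\cdot836<2^{14}$, inequalities (21) and (22) give (15). The last assertion follows from the Cauchy–Schwarz inequality on letting $r\to\infty$. □

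In particular, both the factor $(1-\alpha)^{-1/2}$ and the square root of the logarithm in Corollary 4.1 have the optimal order.

## 6 Consequences for multi-valued problems

A multi-valued mapping $\Gamma$ is *$l$-relaxed one-sided Lipschitz* if, for all $x,y$ and $z\in\Gamma(x)$, there is $z'\in\Gamma(y)$ with $\langle z-z',x-y\rangle\le l\|x-y\|^2$. For single-valued mappings the word "relaxed" is dropped. The next result answers the question of Rieger and Weth [10] in the negative, even for discontinuous selections.

**Corollary 6.1** *Let $0<k<1$.*

(i) *There is a $k$-Lipschitz mapping $T:\ell^2\to\mathrm{CC}(\ell^2)$ such that $T-I$ is $(k-1)$-relaxed one-sided Lipschitz, but no selection of $T-I$ is one-sided Lipschitz with any constant on any ball about $0$.*

(ii) *For each $N\ge3$ there is a $k$-Lipschitz mapping $T:\mathbb R^N\to\mathrm{CC}(\mathbb R^N)$ such that $T-I$ is $(k-1)$-relaxed one-sided Lipschitz, but every selection of $T-I$ has one-sided Lipschitz constant at least $ck\sqrt{\ln N}-1$.*

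*Proof* The relaxed property follows by taking nearest points. For (i), use Theorem 5.1 with $\omega(s)=ks$, fix $r$, and let $t\to0$.

For (ii), choose $J$ with $3\cdot4^J\le N<3\cdot4^{J+1}$. Then $\dim H_{1,J}\le N$. Extend and rescale the single example of Step 3 within $\mathbb R^N$, as in Step 4, again with $\omega(s)=ks$. By (21) and (22), every selection of $T$ has one-sided Lipschitz constant at least $k\sqrt{(J+1)\ln2}/1672$. It remains to note that $(J+1)\ln2\ge\frac14\ln N$. □

**Remark 6.1** These examples occur within system (1) of [1]. In the notation of that article, take $K_i=H_i$, $f_i=I$, $\eta_i(y,x)=y-x$, $N_i=\langle\cdot,\cdot\rangle$, $A_i(x)=\{x\}$, and $B_i(x_1,x_2)=-T(x_i)$, and let the other mappings be zero. The system becomes $0\in x_i-T(x_i)$ for $i=1,2$. The smallness condition (18) of [1] holds for $k<1$ and small $\alpha_i>0$. Yet, for $T$ as in Corollary 6.1(i), no single-valued choice $u$ from $T$ makes $I-u$ monotone. So weak coupling and convex values do not allow such systems to be reduced to monotone single-valued ones by selection.

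An approximate reduction is possible, and its accuracy can be determined.

**Corollary 6.2** *Let $\omega(s)=k\min\{s,R\}$ with $k,R>0$, and let $L\ge0$.*

(i) *If $T:X\to\mathrm{CC}(H)$ has modulus $\omega$, then there is an $L$-Lipschitz mapping $v:X\to H$ with*
$$\sup_xd(v(x),T(x))\le6kR\cdot2^{-L^2/(18k^2)}.$$

(ii) *For the mapping $T$ of Theorem* 5.1, *every $v:\ell^2\to\ell^2$ with one-sided Lipschitz constant $L$ satisfies*
$$\sup_xd(v(x),T(x))\ge kR\exp\Bigl(-\frac{(L+2k)^2}{c^2k^2}\Bigr).$$

*Proof* (i) Run Algorithm 4.1 with $\rho_j=2^{-j}R$. Then $L_j^2=18k^2j$. Take $v=v_j$ with $j=\lfloor L^2/(18k^2)\rfloor$ and use (9).

(ii) Suppose that the supremum is at most $\varepsilon\in(0,kR)$. Let $u(x)$ be the point of $T(x)$ nearest to $v(x)$, and put $t=\varepsilon/k$. For $\|x-y\|\le t$,
$$\langle u(x)-u(y),x-y\rangle\le Lt^2+2\varepsilon t=(L+2k)t^2.$$
Comparison with (15) for $r=R$ gives $ck\sqrt{\ln(kR/\varepsilon)}\le L+2k$, as required. □

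Finally, we select through all points of the graph at once. Lipschitz parametrizations of this kind are classical in finite dimension; see Ornelas [16] and [4, Chapter 9]. We use the same intersection with a ball, with Theorem 4.1 in place of the Steiner point.

**Theorem 6.1** *Let $T:X\to\mathrm{CC}(H)$ be $k$-Lipschitz, and suppose that $Y=\bigcup_xT(x)$ has diameter at most $kR$, where $k,R>0$.*

(i) *There is a mapping $g:X\times Y\to H$ such that $g(x,a)\in T(x)$, $g(x,a)=a$ whenever $a\in T(x)$, and*
$$\|g(x,a)-g(y,b)\|\le3000k\,\ell_R\bigl(\|x-y\|+k^{-1}\|a-b\|\bigr).$$

(ii) *Let $X=H$. For every $x_0\in H$ and every strongly measurable $a:[0,1]\to Y$, the problem*
$$\dot x(t)=g(x(t),a(t)),\qquad x(0)=x_0,$$
*has a unique absolutely continuous solution, which depends continuously on $x_0$. As $a$ varies, these are exactly the absolutely continuous solutions of $\dot x\in T(x)$, $x(0)=x_0$.*

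*Proof* (i) Put
$$W(x,a)=\{z\in T(x):\|z-a\|\le2d(a,T(x))\}\in\mathrm{CC}(H).$$
Let $z\in W(x,a)$, $h=k\|x-y\|+\|a-b\|>0$, and $\delta=d(b,T(y))$. Choose $z_1\in T(y)$ with $\|z-z_1\|\le k\|x-y\|$. Since $d(a,T(x))\le\delta+h$, we have $\|z_1-b\|\le2\delta+3h$.

Let $z_2$ be the point of $T(y)$ nearest to $b$, and put $\lambda=3h/(\delta+3h)$. The point $z'=(1-\lambda)z_1+\lambda z_2\in T(y)$ satisfies $\|z'-b\|\le2\delta$ and $\|z'-z_1\|\le9h$. Hence $\mathcal D(W(x,a),W(y,b))\le10h$.

Thus $W$ has modulus $15k\min\{s,R\}$ for the Hilbert norm $(\|x\|^2+k^{-2}\|a\|^2)^{1/2}$. Let $g$ be its selection from Corollary 4.1(ii). The estimate follows because $\ell_R$ is increasing. If $a\in T(x)$, then $W(x,a)=\{a\}$, so $g(x,a)=a$.

(ii) The continuous increasing function $\Omega=3000k\,\ell_R$ satisfies $\int_0^1ds/\Omega(s)=\infty$. We use Osgood's lemma [17, Section 3.1] in the following form. If $\gamma\ge0$ is bounded and measurable on $[0,1]$ and
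$$\gamma(t)\le\delta+\int_0^t\Omega(\gamma(s))\,ds,\tag{23}$$
then $\gamma=0$ when $\delta=0$, and $\sup\gamma$ has a bound that tends to zero with $\delta$. Applied to the distance between two solutions, this gives uniqueness and continuous dependence.

For existence, let $x^n$ be the Picard iterates. They are uniformly bounded because $g$ is bounded. By Fatou's lemma, the function
$$\gamma(t)=\limsup_{n\to\infty}\sup_{l\ge0}\|x^{n+l}(t)-x^n(t)\|$$
satisfies (23) with $\delta=0$. So the iterates converge pointwise, and their limit is a solution by dominated convergence.

Every such solution solves the inclusion. Conversely, a solution $x$ of the inclusion corresponds to the control $a=\dot x$. □

## 7 Conclusion

For mappings between Hilbert spaces with closed, bounded, and convex values and modulus $\omega$, the best dimension-free modulus of a selection is $\omega^*$, up to absolute constants. Hölder exponents below one are preserved. Lipschitz mappings with bounded range lose a factor of order $\sqrt{\ln(1/t)}$. This loss is small enough to keep differential equations well posed, and large enough to prevent an exact reduction of multi-valued equilibrium-like systems to monotone single-valued ones by selection.

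One quantitative question is not settled here. The best one-sided Lipschitz constant that can be guaranteed for a selection of a $1$-Lipschitz mapping $\mathbb R^N\to\mathrm{CC}(\mathbb R^N)$ lies between the order $\sqrt{\ln N}$ obtained above and the order $\sqrt N$ of the Steiner point.
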